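# Exactly Optimal Bayesian Robbins–Monro Sequences under a Curvature Condition on the Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian Robbins–Monro sequences use a prior $P$ for the root of a noisy function, but no regression model. This study shows that, for a sufficiently curved prior, the missing model does not increase the worst-case error at any sample size. Let the secant slopes through the root lie in a known interval $[m,M]$, and let the noise be normal with known variance $\sigma^2$. If $(-\log P)''\ge m(M-m)/(2\sigma^2)$, an explicit sequence has an outlier probability no larger than the Bayes risk of the linear model with known slope $m$. It is therefore exactly minimax among all sequential procedures, for every number of measurements. Under twice this curvature, a second sequence is exactly minimax for any chosen loss $|v|^p$, $p\ge1$. Under an analogous condition, the outlier result extends to a class of noise laws that includes the logistic law. For priors with less curvature, we bound the excess mean squared error. We also prove two converses, which assume normal noise, at least two measurements, a strongly log-concave final posterior, and slopes that may change between measurements. In one dimension, we characterise the priors for which the linear-model outlier probability is attainable. In higher dimensions, the linear-model mean squared error is attainable only for isotropic normal priors.

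## 1 Introduction

Many experiments must locate the input at which an unknown response reaches a target level, using only a few noisy trials. After subtracting the target, we observe $y_k=f(x_k)+\varepsilon_k$ and seek the root $\theta$ of $f$. The Robbins–Monro sequence [1] does so through

$$x_{k+1}=x_k-s_ky_k,$$

with positive step sizes $s_k$. It needs no parametric description of $f$.

In applications such as brain stimulation, a population distribution $P$ of the root is available. Liu, Ma, and Goetz incorporated it into the iteration [2] and then proposed the iterative Bayesian Robbins–Monro (IBRM) sequence [3],

$$x_{k+1}=\operatorname*{argmax}_x\;P(x)\prod_{i=1}^k\mathcal N\big(x\mid x_i-sy_i,\;c_i^2\big),\qquad c_i=c/i. \tag{1}$$

Their analysis concerns long-run behaviour when $m\le f'\le M$. Their simulations, with $s$ and $c$ tuned numerically, show smaller errors and fewer outliers within thirty steps. This leaves a basic question: for a given prior and a given number $n$ of measurements, what is the smallest error that can be guaranteed, and which sequence attains it?

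Asymptotic efficiency results [4, 5] and minimax rates [6] do not answer this, because a fixed smooth prior does not affect the leading order of the error. The Bayesian small-sample methods of [7, 8] rely on approximating models. Probabilistic bisection is exactly optimal for an entropy criterion, but only for sign observations with a known, constant error probability [9].

The closest result is due to Dvoretzky [10]. Assume $m\le f(x)/(x-\theta)\le M$, noise variance $\sigma^2$, and an initial mean squared error $V\le2\sigma^2/(m(M-m))$. He showed that the steps $s_k=mV/(\sigma^2+km^2V)$ minimise the worst-case mean squared error among step sequences, with value $\sigma^2V/(\sigma^2+nm^2V)$. For a normal prior and normal noise, this value is the Bayes risk of the linear model. For a non-normal prior, the Bayes estimator is nonlinear and no choice of steps reaches its risk. We know of no exact finite-sample solution in that case.

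We give such a solution for every prior whose negative logarithm is sufficiently curved. The prior need not be symmetric or differentiable. The main observation is that all choices of inputs are equally informative when $f$ is a line of known slope. We can therefore choose the inputs solely to make every deviation from the flattest line harmless. For the probability of an error larger than $a$, this leads to a simple rule:

> *Measure at the centre of the most probable posterior interval of length $4a$. Report the centre of the most probable posterior interval of length $2a$.*

Section 2 sets up the problem and the sequence. Section 3 proves exact optimality in one dimension, first for outliers, then for convex losses, and then for non-normal noise. It closes with a bound for priors that violate the curvature condition. Section 4 shows that the squared-error result does not extend to non-normal priors in higher dimensions. Section 5 discusses motor threshold estimation, and Section 6 concludes.

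## 2 Sequence development

**Notation 1.** $N$ is a standard normal variable, with density $\nu$ and tail $Q(v)=\Pr(N>v)$. A function $h$ has *slopes at least* $\beta$ if $h(u)-\beta u$ is nondecreasing. The symbols $E_\theta$ and $\Pr_\theta$ refer to a fixed root.

**Assumption 1.** For known constants $0<m<M$, the measurements are

$$y_k=b_k(x_k-\theta)+\varepsilon_k,\qquad m\le b_k\le M,$$

where $b_k$ is an unknown measurable function of $\theta,x_1,\dots,x_k,y_1,\dots,y_{k-1}$.

We call a choice of these functions a *response*, and the response $b_k\equiv m$ *the line*. Every fixed curve with $f(\theta)=0$ and $m\le f'\le M$ is a response. The curve may also depend on the root and change between measurements.

**Assumption 2.** The root has a known density $P=e^{-\varphi}$, with $\varphi$ finite and continuous. The $\varepsilon_k$ are independent of each other and of $\theta$, and have a common known symmetric density.

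**Assumptions 1 and 2 are in force throughout Sections 2 and 3.**

**Notation 2.** Put $K=M/m-1$ and $e_k=-\varepsilon_k/m$, and let $g$ be the density of $e_k$. The prior has *curvature at least* $\lambda\in\mathbb R$ if $\varphi(u)-\lambda u^2/2$ is convex. For normal noise of variance $\sigma^2$, put

$$\tau=\sigma/m,\qquad\gamma=\tau^2\lambda.$$

Thus $\gamma$ is the curvature of the prior in units of the precision of one measurement.

**Definition 1.** A *procedure* chooses each input $x_k$, and an estimate $\hat\theta$ after $n$ measurements, as measurable functions of the previous measurements and of an independent random seed $\omega$. Its *risk* for a loss $\ell\ge0$ is $E\,\ell(\hat\theta-\theta)$, with $\theta\sim P$. Let

$$B_n=\inf_\delta E\,\ell\big(\delta(\theta+e_1,\dots,\theta+e_n)-\theta\big)$$

be the Bayes risk for $n$ direct noisy observations of the root. A procedure is *exact* if its risk is at most $B_n$ for every response.

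We use the centres of the normal factors in (1), with $s=1/m$:

$$z_k=x_k-\frac{y_k}{m}=\theta+t_k+e_k,\qquad t_k=-\kappa_k(x_k-\theta),\qquad\kappa_k=\frac{b_k}{m}-1\in[0,K]. \tag{2}$$

Write $Z_k=z_1+\dots+z_k$ and $Z_0=0$.

**Lemma 2.1.** *On the line, every procedure has risk at least $B_n$. Hence an exact procedure minimises the worst-case risk over any family of responses that contains the line, and the minimum equals $B_n$.*

*Proof.* Since $y_k=m(x_k-z_k)$, induction shows that $\hat\theta$ is a function of $(\omega,z_1,\dots,z_n)$. This function does not depend on the response. On the line, $z_k=\theta+e_k$. Conditioning on $\omega$ gives the bound. ∎

**Definition 2.** Let

$$p_k(u)\propto P(u)\prod_{i=1}^kg(z_i-u),\qquad\hat x_k(h)=\operatorname*{argmax}_x\int_{x-h}^{x+h}p_k(u)\,du.$$

The *window sequence* with tolerance $a>0$ is

$$x_{k+1}=\hat x_k(2a)\quad(k\ge0),\qquad\hat\theta=\hat x_n(a). \tag{3}$$

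The density $p_k$ is the posterior on the line. For other responses it is misspecified, because of the shifts $t_k$. We control these shifts one at a time, by the usual replacement argument of dynamic programming.

Fix an estimator $\delta(z_1,\dots,z_n)$. For $0\le k<n$, hold $\theta,z_1,\dots,z_k$ fixed and define

$$W_k(t)=E\,\ell\big(\delta(z_1,\dots,z_k,\ \theta+t+e_{k+1},\ \theta+e_{k+2},\dots,\theta+e_n)-\theta\big).$$

Let $W_n(0)$ denote the realised loss. The risk of $\delta$ on the line at the root $\theta$ is $r_\delta(\theta)=W_0(0)$.

**Lemma 2.2.** *Suppose that the inputs satisfy*

$$W_k\big(-\kappa(x_{k+1}-\theta)\big)\le W_k(0) \tag{4}$$

*for all $0\le k<n$, all $\theta,z_1,\dots,z_k$, and all $\kappa\in[0,K]$. Then, for every response and every root,*

$$E_\theta\,\ell\big(\delta(z_1,\dots,z_n)-\theta\big)\le r_\delta(\theta). \tag{5}$$

*If $\delta$ is a Bayes estimator on the line, the procedure is exact.*

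*Proof.* The variable $e_{k+1}$ is independent of $(\theta,z_1,\dots,z_k,t_{k+1})$. Therefore

$$E_\theta W_{k+1}(0)=E_\theta W_k(t_{k+1}). \tag{6}$$

By (4), the right side is at most $E_\theta W_k(0)$. Iterating gives (5), and integrating against $P$ gives the last claim. ∎

The difficulty is that a single input must satisfy (4) for all roots at once.

## 3 One-dimensional exact sequences

### 3.1 Outlier probability

We begin with normal noise and the *outlier loss* $\ell(v)=\mathbf 1\{|v|>a\}$.

**Notation 3.** For $h>0$, let $D_h\varphi(u)=\big(\varphi(u+h)-\varphi(u-h)\big)/(2h)$. Put $H=\tau^2D_{2a}\varphi$, and consider the following conditions.

- **(C1)** $H$ has a zero $u_0$ such that $H(u)/(u-u_0)\ge K/2$ for all $u\ne u_0$.
- **(C2)** $H$ has slopes at least $K/2-1$.

If the prior has curvature at least $\lambda$, then $D_h\varphi$ has slopes at least $\lambda$. Both conditions therefore hold, for every $a$, when

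$$\gamma\ge\frac K2,\qquad\text{that is,}\qquad\lambda\ge\frac{m(M-m)}{2\sigma^2}. \tag{7}$$

**Theorem 3.1.** *Consider the outlier loss and normal noise. Let the prior have curvature at least $\lambda$, with $n+\gamma>0$.*

*(a) If (C1) and (C2) hold, in particular under (7), the window sequence is well defined and exact. Moreover, for every response and every root,*

$$\Pr\nolimits_\theta\big(|\hat\theta-\theta|>a\big)\le Q\!\left(\frac{na+\tau^2D_a\varphi(\theta+a)}{\tau\sqrt n}\right)+Q\!\left(\frac{na-\tau^2D_a\varphi(\theta-a)}{\tau\sqrt n}\right). \tag{8}$$

*(b) If any exact procedure exists, then (C1) holds. If also $n\ge2$, then (C2) holds.*

*Proof.* (a) The derivative of the window mass in Definition 2 is $p_k(x+h)-p_k(x-h)$, and

$$\log\frac{p_k(x+h)}{p_k(x-h)}=\frac{2h}{\tau^2}\big(Z_k-kx-\tau^2D_h\varphi(x)\big).$$

The continuous function $\zeta(x)=nx+\tau^2D_a\varphi(x)$ has slopes at least $n+\gamma>0$. Hence $\hat x_n(a)=\zeta^{-1}(Z_n)$, and this is the unique Bayes estimate on the line.

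Put $G_k(x)=kx+H(x)$. For $k\ge1$, (C2) gives $G_k$ slopes at least $K/2$. For $k=0$, we use (C1) and $Z_0=0$. In both cases $x_{k+1}$ is the unique solution of $G_k(x)=Z_k$, and

$$Z_k-G_k(\theta)=\beta\,(x_{k+1}-\theta)\quad\text{for some }\beta\ge K/2. \tag{9}$$

The estimate is within $a$ of $\theta$ exactly when $Z_n\in[\zeta(\theta-a),\zeta(\theta+a)]$. The midpoint of this interval is

$$n\theta+\frac{\tau^2}{2}\big(D_a\varphi(\theta-a)+D_a\varphi(\theta+a)\big)=n\theta+H(\theta).$$

This identity is the reason for the doubled window. If $r>0$ denotes the half-length of the interval, then

$$W_k(t)=\Pr\Big(\big|Z_k-G_k(\theta)+t+\tau\sqrt{n-k}\,N\big|>r\Big), \tag{10}$$

where only $N$ is random. Thus $W_k(t)$ is a strictly increasing function of $|Z_k-G_k(\theta)+t|$.

Since $0\le\kappa\le K\le2\beta$, we have $|\beta-\kappa|\le\beta$. Together with (9), this proves (4). Lemma 2.2 now gives exactness, and (8) is (5) written out.

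(b) Take an exact procedure. It has risk $B_n$ on the line, so there its estimate equals $\zeta^{-1}(Z_n)$ almost surely. Under any response, $(z_1,\dots,z_n)$ has a strictly positive density given $(\theta,\omega)$. The estimate therefore equals $\zeta^{-1}(Z_n)$ almost surely under every response.

Fix $k\in\{0,1\}$ with $k<n$. Consider the response that has slope $m$ at all steps except possibly step $k+1$. At that step it takes slope $M$ whenever $W_k(-K(x_{k+1}-\theta))>W_k(0)$. By (6), the risk is

$$B_n+E\big[W_k(-K(x_{k+1}-\theta))-W_k(0)\big]_+.$$

The last expectation must vanish. Given $(\omega,Z_k)$, the root has a positive density. Formula (10) did not use (C1) or (C2), so it shows, with continuity in $\theta$, that almost surely

$$|z-G_k(\theta)-K(x-\theta)|\le|z-G_k(\theta)|\quad\text{for all }\theta, \tag{11}$$

where $z=Z_k$ and $x=x_{k+1}$.

For $k=0$, this gives a solution $x$ of (11) at $z=0$. For $k=1$, it gives a solution for almost every $z$. Taking $\theta=0$ shows that $K|x|\le2|z-G_1(0)|$. Passing to convergent subsequences therefore gives a solution for every $z$.

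Now suppose $G_k(u)=z$. Setting $\theta=u$ in (11) forces $x=u$. Setting $\theta=v\ne u$ then gives

$$\frac{G_k(u)-G_k(v)}{u-v}\ge\frac K2.$$

For $k=1$, the point $u$ is arbitrary, and this is (C2). For $k=0$, it is (C1), provided that $H$ has a zero. It does, since the continuous function $P(u+2a)-P(u-2a)$ has integral zero. ∎

**Remark 1.** The inputs in (3) do not depend on $n$. Under (7), one run is thus optimal at every fixed sample size. The bound (8) holds for each root, so it remains valid if the prior is wrong.

**Remark 2.** Condition (7) is necessary up to the precision of one measurement. Suppose exact procedures exist for some $n\ge2$ with $n+\gamma>0$ and for all small $a$. By (C2), the moving averages of $\tau^2\varphi(u)-(K/2-1)u^2/2$ over windows of length $4a$ are convex. Letting $a\to0$ shows that the prior has curvature at least $(K/2-1)/\tau^2$.

The converse uses slopes that change between measurements. For $n=1$, however, every response is a fixed curve with secant slopes in $[m,M]$, so (C1) is necessary for such curves as well.

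### 3.2 Mean squared error and other convex losses

The previous proof used the symmetry of $W_k$ about its minimum. This symmetry is lost for other losses. We replace it with an estimate of how quickly the minimum moves with the root.

**Assumption 3.** The loss is $\ell(v)=\int_0^{|v|}w(r)\,dr$, where $w:(0,\infty)\to(0,\infty)$ is nondecreasing and log-concave.

This covers $|v|^p$ for every $p\ge1$, Huber's loss, and $\log\cosh v$. Such a function $w$ is locally absolutely continuous and grows at most exponentially. We write $dw$ for its Stieltjes measure on $[0,\infty)$, including an atom $w(0+)$ at zero.

**Lemma 3.2.** *Let Assumption 3 hold, let the noise be normal, and let the prior have curvature at least $\lambda$, with $T=n+\gamma>0$. Then $\zeta^{-1}(Z_n)$ is a Bayes estimator on the line, for some continuous function $\zeta$ with slopes at least $T$.*

*Proof.* Write $\varphi(u)=\lambda u^2/2+\varphi_0(u)$ with $\varphi_0$ convex, and put

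$$J(x,r)=\int\ell'(v)\exp\Big(-\varphi_0(x+v)-\frac{Tv^2}{2\tau^2}+\frac{rv}{\tau^2}\Big)\,dv.$$

The posterior expected loss is convex in the estimate $x$. Its derivative vanishes exactly when $J(x,Z_n-Tx)=0$.

The function $J$ is continuous and increases strictly from $-\infty$ to $\infty$ in $r$. It thus has a unique zero $r(x)$, which is continuous in $x$.

For $x'>x$, the function $\chi(v)=\exp(\varphi_0(x+v)-\varphi_0(x'+v))$ is nonincreasing. Since $\ell'(v)$ has the sign of $v$,

$$J(x',r(x))\le\chi(0)\,J(x,r(x))=0.$$

Hence $r(x')\ge r(x)$, and we take $\zeta(x)=Tx+r(x)$. ∎

**Lemma 3.3.** *Let $w$ be as in Assumption 3, and let $L(v)=c+v$ with $c\ge0$. Let $h:[0,\infty)\to\mathbb R$ be continuous, with slopes at least one and $|h(0)|\le c$. If*

$$\int_0^\infty w\,\nu(h)\,dv=\int_0^\infty w\,\nu(L)\,dv, \tag{12}$$

*then*

$$\int_{[0,\infty)}\nu(h)\,dw\ \ge\ \int_0^\infty w\,h\,\nu(h)\,dv. \tag{13}$$

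*Proof.* For $h=L$, integration by parts gives equality in (13). We show that replacing $L$ by $h$ can only increase the left side and decrease the right side.

The difference $h-L$ is nondecreasing and starts at a nonpositive value. Also, $h(v)\ge v-c>-L(v)$ for $v>0$. If $h<L$ everywhere, then $\nu(h)>\nu(L)$ on $(0,\infty)$, contrary to (12). Hence $h(v_*)=L(v_*)$ for some $v_*$. If $v_*=0$, then $h\ge L$ and (12) forces $h=L$. We may therefore assume $v_*>0$. Then

$$|h|\le L\ \text{ on }[0,v_*],\qquad h\ge L\ \text{ on }[v_*,\infty).$$

Consequently, $\nu(h)-\nu(L)$ is nonnegative before $v_*$ and nonpositive after it.

*Left side.* Let $\beta$ be the right derivative of $\log w$, which is nonincreasing. Then

$$\int\big(\nu(h)-\nu(L)\big)\,dw\ \ge\ \int_0^\infty\beta w\big(\nu(h)-\nu(L)\big)\,dv\ \ge\ \beta(v_*)\int_0^\infty w\big(\nu(h)-\nu(L)\big)\,dv=0.$$

The first inequality drops the nonnegative contribution of the atom at zero.

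*Right side.* Put $\xi_*=L(v_*)$. By (12), it suffices to prove

$$\int_0^\infty w\,(h-\xi_*)\,\nu(h)\,dv\le\int_0^\infty w\,(L-\xi_*)\,\nu(L)\,dv.$$

On $[0,v_*]$ the inequality holds pointwise, because $h-\xi_*\le L-\xi_*\le0$ and $\nu(h)\ge\nu(L)$. On $[v_*,\infty)$ we substitute $v=h^{-1}(\xi)$. The inverse is 1-Lipschitz and satisfies $h^{-1}(\xi)\le\xi-c$ for $\xi\ge\xi_*$. Since $w$ is nondecreasing,

$$\int_{v_*}^\infty w\,(h-\xi_*)\,\nu(h)\,dv\le\int_{\xi_*}^\infty w(\xi-c)(\xi-\xi_*)\nu(\xi)\,d\xi=\int_{v_*}^\infty w\,(L-\xi_*)\,\nu(L)\,dv.\qquad∎$$

**Lemma 3.4.** *Let Assumption 3 hold. Let $\zeta$ be continuous with slopes at least $T>0$, let $\sigma_0>0$, and put*

$$F(\theta,y)=E\,\ell\big(\zeta^{-1}(y+\sigma_0N)-\theta\big).$$

*For each $\theta$, the function $F(\theta,\cdot)$ decreases up to a unique point $Y(\theta)$ and increases after it. The function $Y$ is continuous and has slopes at least $T$.*

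*Proof.* Rescaling $\theta$ by $T/\sigma_0$ and $y$ by $1/\sigma_0$ preserves Assumption 3. We may thus assume $T=\sigma_0=1$. For $v\ge0$, put

$$h_+(v)=\zeta(\theta+v)-y,\qquad h_-(v)=y-\zeta(\theta-v).$$

Both functions have slopes at least one, and $h_+(0)=-h_-(0)$. Integrating the tail probabilities of the error gives

$$F=\int_0^\infty w\,\big(Q(h_+)+Q(h_-)\big)\,dv,\qquad D:=\partial_yF=\int_0^\infty w\,\big(\nu(h_+)-\nu(h_-)\big)\,dv.$$

The partial derivatives of $D$ are

$$\partial_yD=\sum_\pm\int_0^\infty w\,h_\pm\,\nu(h_\pm)\,dv,\qquad\partial_\theta D=-\sum_\pm\int_{[0,\infty)}\nu(h_\pm)\,dw. \tag{14}$$

For the second formula, write

$$\int_0^\infty w\,\nu(h_+)\,dv=\int_{[0,\infty)}\int_{\theta+r}^\infty\nu\big(\zeta(u)-y\big)\,du\;dw(r),$$

and similarly for $h_-$. The decay of $\nu$ and the at most exponential growth of $w$ justify these differentiations. They also show that both derivatives in (14) are continuous.

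At a zero of $D$, the two integrals $\int w\,\nu(h_\pm)$ are equal. Since $h_+(0)+h_-(0)=0$, it follows that

$$\partial_yD=\sum_\pm\int_0^\infty w\,\big(h_\pm-h_\pm(0)\big)\,\nu(h_\pm)\,dv>0.$$

Hence $D(\theta,\cdot)$ has at most one zero. Since $F\to\infty$ as $|y|\to\infty$, it has exactly one, which we call $Y(\theta)$. By the implicit function theorem, $Y$ is continuously differentiable, with $Y'=-\partial_\theta D/\partial_yD$.

Fix $y=Y(\theta)$ and let $c_0=|h_+(0)|$. One of the functions $h_\pm$ starts at $c_0$ and therefore lies above $c_0+v$. The common positive value of $\int w\,\nu(h_\pm)$ is thus at most $\int w(v)\nu(c_0+v)\,dv$. By continuity, it equals $\int w(v)\nu(c+v)\,dv$ for some $c\ge c_0$. Lemma 3.3 applies with this $c$ to both $h_+$ and $h_-$. Adding the two inequalities and using (14) gives $Y'\ge1$. ∎

Take $\zeta$ from Lemma 3.2. For $0\le k<n$, let $Y_k$ be the function given by Lemma 3.4 for $\sigma_0=\tau\sqrt{n-k}$. We define the inputs and the estimate by

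$$Y_k(x_{k+1})-(n-k)\,x_{k+1}=Z_k,\qquad\hat\theta=\zeta^{-1}(Z_n). \tag{15}$$

The functions $Y_k$ and $\zeta$ do not depend on the data and can be computed in advance.

**Theorem 3.5.** *Let Assumption 3 hold and let the noise be normal. Suppose the prior has curvature at least $m(M-m)/\sigma^2$, so that $\gamma\ge K$. Then, for every $n$, the sequence (15) is well defined, satisfies (5), and is exact.*

*Proof.* By Lemma 3.4, the continuous function $G_k(x)=Y_k(x)-(n-k)x$ has slopes at least $k+\gamma\ge K>0$. Thus (15) has a unique solution.

With $\sigma_0=\tau\sqrt{n-k}$, we have $W_k(t)=F(\theta,Z_k+(n-k)\theta+t)$. This function decreases up to

$$t^*=G_k(\theta)-Z_k=G_k(\theta)-G_k(x_{k+1})$$

and increases after it. Moreover, $t^*=-\beta(x_{k+1}-\theta)$ for some $\beta\ge K$. Every shift $-\kappa(x_{k+1}-\theta)$ with $0\le\kappa\le K$ therefore lies between $0$ and $t^*$. This proves (4), and Lemma 2.2 completes the proof. ∎

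**Remark 3.** On the line, a standard Robbins–Monro sequence with a fixed start and fixed steps is affine in $z_1,\dots,z_n$. The posterior mean is, up to scaling, the derivative of the log-Laplace transform of $P(u)e^{-nu^2/(2\tau^2)}$. It is therefore affine only when $P$ is normal. For every non-normal prior in Theorem 3.5, the sequence (15) has a strictly smaller worst-case mean squared error than every such standard sequence.

### 3.3 Non-normal noise

With non-normal noise, $Z_k$ is no longer sufficient. The window sequence nevertheless remains exact for the following class.

**Assumption 4.** The density of $e_k$ is $g=e^{-\rho}$, where $\rho$ is even and twice continuously differentiable, $0<\rho''\le\Gamma$, and $2\rho''+(\rho')^2$ is nondecreasing on $[0,\infty)$.

Normal densities satisfy this assumption. So do all rescalings of densities proportional to $\cosh^{-\alpha}u$ with $\alpha\ge2$, for which $2\rho''+(\rho')^2=2\alpha+\alpha(\alpha-2)\tanh^2u$. The case $\alpha=2$ is the logistic law.

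The proof expresses an interval error through likelihood ratios of shifted hypotheses, as in Huber's work on robust confidence limits [11]. It also uses Wintner's theorem that a convolution of symmetric unimodal distributions is symmetric and unimodal [12].

**Theorem 3.6.** *Let Assumption 4 hold, and let the prior have curvature at least $\lambda\ge K\Gamma$. For every $n$ and $a$, the window sequence is well defined, satisfies (5), and is exact for the outlier loss.*

*Proof.* The function $x\mapsto\log\big(p_k(x-h)/p_k(x+h)\big)$ has slopes at least $2h\lambda>0$. Its unique zero is $\hat x_k(h)$. Thus (3) is well defined, and its estimate is Bayes on the line.

Fix $\theta$ and put

$$S_k^\pm=\log\frac{p_k(\theta\pm2a)}{p_k(\theta)}.$$

Log-concavity gives $S_k^++S_k^-\le0$. We have $\hat\theta>\theta+a$ exactly when $S_n^+>0$, and $\hat\theta<\theta-a$ exactly when $S_n^->0$.

Let $\Lambda(u)=\rho(u+a)-\rho(u-a)$. This function is odd, and $0<\Lambda'\le C:=2a\Gamma$. An observation $z=\theta+v$ adds $\Lambda(v-a)$ to $S^+$ and $\Lambda(-v-a)$ to $S^-$.

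Fix $k$, write $S^\pm=S_k^\pm$, and let $\Xi$ be a sum of $j=n-k-1$ independent copies of $\Lambda(e-a)$, where $e$ has density $g$. By symmetry of the noise,

$$W_k(t)=\Phi(S^+,t)+\Phi(S^-,-t),\qquad\Phi(s,t)=\Pr\big(s+\Lambda(e+t-a)+\Xi>0\big),$$

with $e$ independent of $\Xi$.

Assume $x_{k+1}\ge\theta$. The other case follows by exchanging $S^+$ and $S^-$. For $0\le t\le K(x_{k+1}-\theta)$, the definition of $x_{k+1}$ gives

$$S^+-S^-\ge4a\lambda\,(x_{k+1}-\theta)\ge2Ct. \tag{16}$$

Let $\Phi_2$ denote the derivative in the second argument. To obtain (4), it suffices to prove for these $t$ that

$$\Phi_2(S^-,t)\le\Phi_2(S^+,-t). \tag{17}$$

*The law of $\Xi$.* Put $\bar g(u)=\sqrt{g(u+a)g(u-a)}$. This function is even and log-concave, and $g(u+a)=\bar g(u)e^{-\Lambda(u)/2}$. Let $\mu$ be the image of the finite measure $\bar g(u)\,du$ under $\Lambda$. Then $\Lambda(e-a)$ has the law $e^{-l/2}\mu(dl)$, and $\Xi$ has the law $e^{-l/2}\mu^{*j}(dl)$. Here $\mu^{*0}$ is the unit mass at zero.

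With $\psi=2\rho''+(\rho')^2$, differentiation gives

$$\Big(\frac{\Lambda'}{\bar g}\Big)'(u)=\frac{\psi(u+a)-\psi(u-a)}{2\bar g(u)}\ge0\qquad(u\ge0).$$

The density of $\mu$ at $\Lambda(u)$ is $\bar g(u)/\Lambda'(u)$, so $\mu$ is symmetric and unimodal. By Wintner's theorem, so is $\mu^{*j}$.

*Comparison of the derivatives.* Write $U=\Lambda^{-1}(-s-l)$. The following integrals extend over those $l$ for which $U$ exists, since the other values contribute a term to $\Phi$ that does not depend on $t$. Conditioning on $\Xi$ gives

$$\Phi_2(s,t)=\int g(U+a-t)\,e^{-l/2}\mu^{*j}(dl)=e^{s/2}\int\bar g(U-t)\,e^{(\Lambda(U)-\Lambda(U-t))/2}\,\mu^{*j}(dl).$$

Put $I(s,t)=\int\bar g(U-t)\,\mu^{*j}(dl)$. Since $\Lambda$ is $C$-Lipschitz,

$$\Phi_2(S^-,t)\le e^{(S^-+Ct)/2}I(S^-,t),\qquad\Phi_2(S^+,-t)\ge e^{(S^+-Ct)/2}I(S^+,-t).$$

By (16), the exponential factors are in the required order. It remains to show that $I(S^-,t)\le I(S^+,-t)$.

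The function $\bar g$ is a positive mixture of indicators of intervals $[-r,r]$. For one such indicator, put

$$\eta=\tfrac12\big(\Lambda(r+t)-\Lambda(r-t)\big)\in[0,Ct].$$

The two integrals are then the $\mu^{*j}$-masses of intervals of equal length, centred at $-(S^-+\eta)$ and $-(S^+-\eta)$, respectively. By (16) and $S^++S^-\le0$,

$$(S^-+\eta)^2-(S^+-\eta)^2=(S^-+S^+)(S^--S^++2\eta)\ge0.$$

The second centre is at least as close to zero as the first, so the second interval has at least as much mass. This proves (17), and Lemma 2.2 applies. ∎

### 3.4 Priors with less curvature

Since (5) holds for every root, we can run (15) with a working prior that has enough curvature and evaluate it under the true prior.

**Theorem 3.7.** *Consider squared error and normal noise. Let $P$ have finite variance, with $\varphi$ locally Lipschitz. Run (15) with a working prior $e^{-\tilde\varphi}$ of curvature at least $K/\tau^2$, where $\tilde\varphi$ is finite. For every response,*

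$$E(\hat\theta-\theta)^2\le B_n+\frac{\tau^4}{(n+K)^2}\,E\big(\varphi'(\theta)-\tilde\varphi'(\theta)\big)^2,$$

*where $B_n$ and the expectations refer to $P$. In particular, if $P$ has curvature at least $\lambda$ with $\gamma<K$, possibly negative, a suitable working prior gives*

$$E(\hat\theta-\theta)^2\le B_n+\frac{(K-\gamma)^2\operatorname{Var}(\theta)}{(n+K)^2}. \tag{18}$$

*Proof.* Let $\delta$ and $\tilde\delta$ be the posterior means on the line under the two priors. By (5), the risk is at most the risk of $\tilde\delta$ on the line. By orthogonality, the latter equals $B_n+E(\tilde\delta-\delta)^2$.

We use the following consequence of the logarithmic Sobolev and transportation inequalities [13, 14]. If a density $\tilde p$ has curvature at least $\alpha>0$, its squared quadratic Wasserstein distance from a density $p$ is at most

$$\alpha^{-2}\int\big((\log(p/\tilde p))'\big)^2\,p.$$

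The same bound then holds for the squared difference of the means.

The working posterior has curvature at least $\alpha=(n+K)/\tau^2$. The logarithm of the ratio of the two posteriors has derivative $\tilde\varphi'-\varphi'$. Applying the inequality and averaging over the data proves the first claim. For (18), take $\tilde\varphi(u)=\varphi(u)+(K-\gamma)(u-E\theta)^2/(2\tau^2)$, up to normalisation. ∎

**Remark 4.** The bound (18) covers Laplace and logistic priors, Student priors with more than two degrees of freedom, and finite normal mixtures with a common variance. For each of them, $B_n$ has order $1/n$, whereas the excess is $O(1/n^2)$. No smoothness of the response is needed.

## 4 Multi-dimensional exact sequences

We now show that exactness for non-normal priors is specific to one dimension, at least for squared error.

**Assumption 5.** The root lies in $\mathbb R^q$ with $q\ge2$, and $y_k=A_k(x_k-\theta)+\varepsilon_k$, with independent $\mathcal N(0,\sigma^2I)$ noise. The matrices $A_k$ are symmetric, satisfy $mI\preceq A_k\preceq MI$, and may depend on the root and the history as in Assumption 1. The prior is $P=e^{-\varphi}$, where $\varphi(u)-\lambda\|u\|^2/2$ is finite and convex.

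Averaging the Jacobian along a segment shows that these responses include the maps with symmetric Jacobians considered in [3]. Equations (2) and (6) remain valid, with $\kappa_k$ replaced by a symmetric matrix $0\preceq C_k\preceq KI$.

**Theorem 4.1.** *Let Assumption 5 hold, with $n\ge2$ and $n+\gamma>0$. An exact procedure for the loss $\|v\|^2$ exists if and only if $P=\mathcal N(\mu,VI)$ for some $\mu$ and some $0<V\le2\sigma^2/(m(M-m))$.*

The sufficiency is the vector form of Dvoretzky's calculation [10]. Our contribution is the necessity.

*Proof.* Let $\delta(Z_n)$ be the posterior mean on the line. The map $\delta$ is a gradient, and $\tau^2\nabla\delta$ is the posterior covariance. By the Brascamp–Lieb inequality [15], a density with curvature at least $\alpha>0$ has covariance at most $I/\alpha$. Hence $0\prec\nabla\delta\preceq I/(n+\gamma)$.

*A condition on the gradient.* Suppose an exact procedure exists. We repeat the argument of Theorem 3.1(b), using a countable dense set of matrices $C$. For $k=0$ with $Z_0=0$, and for $k=1$ with almost every value of $Z_1$, it gives an input $x$ such that

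$$W_k\big(-C(x-\theta)\big)\le W_k(0)\quad\text{for all }\theta\text{ and all }0\preceq C\preceq KI. \tag{19}$$

Take $C=\epsilon vv^\top$ and let $\epsilon\downarrow0$. Then $\langle v,\nabla W_k(0)\rangle\langle v,x-\theta\rangle\ge0$ for every $v$. Therefore

$$\nabla W_k(0)\ \text{is a nonnegative multiple of }x-\theta. \tag{20}$$

This follows directly for $\theta\ne x$. At $\theta=x$, the gradient vanishes by continuity from opposite directions.

*The prior is normal.* Take $k=1$ and $j=n-1$. With $N$ standard normal in $\mathbb R^q$, define

$$R(y)=E\,\nabla\delta(y+\tau\sqrt j\,N),\qquad h(y)=E\big[(\nabla\delta\,\delta)(y+\tau\sqrt j\,N)\big],\qquad\Psi(y)=y-jR(y)^{-1}h(y).$$

The functions $R$ and $h$ are Gaussian convolutions of functions of at most linear growth, so they are real analytic. The matrix $R$ is positive definite and is a Hessian. Thus $\Psi$ is also real analytic.

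For $Z_1=z$ and $y=z+j\theta$,

$$\nabla W_1(0)=2\big(h(y)-R(y)\theta\big)=\frac2j\,R(y)\big(z-\Psi(y)\big).$$

Put $y_0=z+jx$. By (20), $\Psi(y_0)=z$, and

$$R(y)\big(\Psi(y_0)-\Psi(y)\big)\ \text{and}\ y_0-y\ \text{are linearly dependent for every }y. \tag{21}$$

The closed set of points $y_0$ satisfying (21) has an image under $\Psi$ of full measure. Smooth maps preserve null sets, so this set has positive measure. Linear dependence is the vanishing of minors that are analytic in $y_0$. Hence (21) holds for all $y_0$ and $y$.

It follows that $\Psi(y+tv)-\Psi(y)$ is a multiple of $R(y)^{-1}v$ for all $t$ and $v$. Differentiating once in $t$ shows that every nonzero vector is an eigenvector of $R(y)\nabla\Psi(y)$. Thus

$$\nabla\Psi(y)=\alpha(y)R(y)^{-1}$$

for a scalar $\alpha(y)$. This matrix is symmetric, so $\nabla^2\Psi(y)$ is a fully symmetric tensor of order three.

Differentiating twice in $t$ shows that the gradient of the cubic form $v\mapsto\nabla^2\Psi(y)[v,v,v]$ is a multiple of $R(y)^{-1}v$. The form is therefore constant on the ellipsoid $v^\top R(y)^{-1}v=1$, which is connected because $q\ge2$. The form is also odd, so it vanishes.

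Hence $\nabla\Psi$ is a constant matrix $S$. Since $\Psi$ is not constant, $S\ne0$. It follows that $S$ is invertible and $R(y)=\alpha(y)S^{-1}$. As $R$ is a Hessian, equality of mixed derivatives makes $\nabla\alpha$ parallel to every column of $S^{-1}$. Thus $\nabla\alpha=0$, and $R$ is constant.

Gaussian convolution is injective on bounded continuous functions, so $\nabla\delta$ is constant. The log-Laplace transform of $P(u)e^{-n\|u\|^2/(2\tau^2)}$ is therefore quadratic, and $P=\mathcal N(\mu,\Sigma)$.

*The prior is isotropic.* Put $\Omega=\tau^2\Sigma^{-1}$. Up to an additive constant,

$$W_k(t)=\big\|(nI+\Omega)^{-1}\big(Z_k+\Omega\mu-(kI+\Omega)\theta+t\big)\big\|^2.$$

By (20), we have $Z_k+\Omega\mu=(kI+\Omega)x$, and $(nI+\Omega)^{-2}(kI+\Omega)$ is a scalar matrix for both $k=0$ and $k=1$. Subtracting shows that $(nI+\Omega)^{-2}$ is scalar. Thus $\Omega=\gamma_0I$ for some $\gamma_0>0$. Finally, (19) with $k=0$ and $C=KI$ gives $|\gamma_0-K|\le\gamma_0$. This means $\gamma_0\ge K/2$, which is the stated bound on $V=\tau^2/\gamma_0$.

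*Sufficiency.* If $\gamma_0=\tau^2/V\ge K/2$, choose $x_{k+1}=(Z_k+\gamma_0\mu)/(k+\gamma_0)$. Since $\|(k+\gamma_0)I-C\|\le k+\gamma_0$, inequality (19) holds at every step. Exactness follows from (6). ∎

## 5 Implications for TMS motor threshold estimation

### 5.1 Background

In transcranial magnetic stimulation (TMS), the input is the stimulator output and the root is the subject's motor threshold. The analog variant in [3] measures the logarithmic amplitude of the evoked response. That study uses the population prior $\mathcal N(65,10^2)$ and selects its parameters by simulation.

### 5.2 Result and discussion

Within our model, the parameters follow from $m$, $\sigma$, and the prior. For normal noise and a normal prior, every window is centred at the posterior mode. The window sequence is then (1) with

$$x_1=65,\qquad s=1/m,\qquad c_i=\sigma/m\quad\text{for all }i.$$

Thus the normal factors keep a constant width, and the iteration reduces to Dvoretzky's steps. Condition (7) becomes $M/m\le1+\tau^2/50$. It allows a slope ratio of $1.5$ for $\tau=5$ and of $3$ for $\tau=10$. Exactness is therefore easiest to obtain when the noise is large, which is also when the prior matters most.

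The gain over step-size tuning comes from the shape of the prior. As an illustration, join two half-normal densities continuously at their common mode, with scale $3$ on the left and $15$ on the right. This skewed prior has variance about $97$ and Fisher information $\mathcal I(P)=1/45$. Theorem 3.5 applies when $K\le\tau^2/225$. For squared error, Brown's identity [16] gives

$$B_n=\frac{\tau^2}{n}-\frac{\tau^4}{n^2}\,\mathcal I\big(P*\mathcal N(0,\tau^2/n)\big)=\frac{\tau^2}{n+\tau^2\mathcal I(P)+o(1)}.$$

The best affine estimator on the line has risk $\tau^2/(n+\tau^2/\operatorname{Var}(\theta))$. For large $n$, the exact sequence therefore gains about $\tau^2/45$ measurements from this prior. In the worst case, a standard sequence with fixed steps gains at most about $\tau^2/97$.

These values are illustrative and were not fitted to stimulation data. Real recruitment curves saturate, and their noise depends on the stimulus. The theorems do not cover these effects or the digital variant with binary responses.

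## 6 Conclusion

This paper determined the smallest worst-case error of one-dimensional root finding with a sufficiently curved prior, known slope bounds, and a known noise law. At every sample size, it equals the Bayes risk of the flattest admissible line, and a Bayesian Robbins–Monro sequence attains it. This holds for outlier probabilities under normal noise and a class of non-normal noise laws. Under normal noise, it also holds for a class of convex losses that includes absolute and squared error.

For normal noise and slopes that may vary between measurements, the curvature condition for outliers is necessary up to the precision of one measurement, in the sense of Remark 2. Under the assumptions of Theorem 4.1, exactness for squared error in higher dimensions requires an isotropic normal prior. We have not determined the best curvature constants in Theorems 3.5 and 3.6, or the exact minimax risk when no exact procedure exists.
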